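# Deterministic Sparse Fourier Recovery from $O(k\log N)$ Samples under Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

How many fixed samples are needed to recover every $k$-Fourier-sparse signal stably? For continuous signals on a grid of $N$ frequencies, the deterministic algorithm of Li, Song and Xie uses $O(k^2\log k\log^2N)$ samples. The best bound from compressed sensing is $O(k\log(2k)\log(2N/k))$, and $O(k\log N)$ is a long-standing conjecture.

We prove that $O(k\log N)$ samples suffice for every $k$ and $N$. With high probability, this many uniformly random points satisfy the lower half of the restricted isometry property. This holds for the discrete Fourier transform of any length, and for any $N$ characters of a torus of any dimension. It is known to be false for the Walsh–Hadamard transform.

As a consequence, one fixed sample set and one convex program recover every on-grid signal with $\ell_2$ error at most $5\|g\|_\infty$, where $g$ is the noise. The sample count is optimal for $2\le k\le N^{1-\Omega(1)}$. The sample set is not explicit, the decoder takes time polynomial in $N$, and we do not prove the upper half of the restricted isometry property.

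## 1. Introduction

Many signals consist of a few pure tones, and a sparse Fourier transform tries to find these tones from a few samples. Most such algorithms are randomized, both in the discrete setting (Hassanieh et al., 2012) and in the continuous one (Price & Song, 2015). They succeed on each fixed input with good probability. A deterministic algorithm must succeed on all inputs, including those chosen after its sample points are known.

Li, Song & Xie (2025), building on Li & Nakos (2020), initiated the deterministic theory for continuous signals. They observed that the noise must be bounded pointwise, and gave a sublinear-time algorithm whose sample count is quadratic in the sparsity. This raises the question of how many samples determinism really requires.

The question leads to a central problem of compressed sensing. Candès & Tao (2006) showed that $O(k\log^6N)$ random Fourier samples recover all $k$-sparse vectors at once. The conjectured bound is $O(k\log N)$; see Rudelson & Vershynin (2008) and Błasiok et al. (2019). We prove that this bound suffices for recovery.

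### 1.1. Problem Formulation

**Definition 1.1** (Sparse signal with a frequency gap). *A $k$-sparse signal is a sum $x^*(t)=\sum_jv_je^{2\pi\mathbf if_jt}$ of at most $k$ terms, whose frequencies lie in $[-F,F]$ and are at least $\eta$ apart. It is* on-grid *if they lie in $\mathcal F:=\eta\mathbb Z\cap[-F,F]$. In that case we write $N:=|\mathcal F|$, assume $N\ge2$, and regard $v$ as a vector in $\mathbb C^{\mathcal F}$.*

**Definition 1.2** (Observation). *The algorithm queries $x(t)=x^*(t)+g(t)$ for $t\in[0,T]$, where $g:[0,T]\to\mathbb C$ is an arbitrary continuous function.*

We measure the noise by $\|g\|_\infty$. The $(C,\xi)$-noise condition of Li et al. (2025) is the bound $\|g\|_\infty^2\le\frac CT\int_0^T|g|^2+\xi$, so our results apply to their model.

### 1.2. Our Result

**Theorem 1.3** (Main result). *There is an absolute constant $C$ with the following property. Let $\mathcal D\subset\mathbb Z^d$ be any set of $N\ge2$ frequencies, let $k\ge1$ and $\delta\in(0,1/2]$, and let*
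$$m\ge\delta^{-C}k\log N .$$
*Draw $t_1,\dots,t_m$ independently and uniformly from $[0,1)^d$. With probability at least $1-\exp(-\delta^Cm/k)$, every $k$-sparse $v\in\mathbb C^{\mathcal D}$ satisfies*
$$\frac1m\sum_{i=1}^m\Big|\sum_{f\in\mathcal D}v_fe^{2\pi\mathbf if\cdot t_i}\Big|^2\ge(1-\delta)\|v\|_2^2 .$$
*The same holds for the discrete Fourier transform, where $\mathcal D=\{0,\dots,N-1\}$ and the $t_i$ are uniform in $\mathcal D/N$.*

Let $v_{-k}$ denote $v$ with its $k$ largest entries removed.

**Theorem 1.4** (Deterministic recovery).

1. *On-grid. If $T\ge1/\eta$, there is a fixed set of $O(k\log N)$ points in $[0,T]$ from which a convex program returns $z$ with*
$$\|z-v\|_2\le5\|g\|_\infty+\|v_{-k}\|_1/\sqrt k$$
*for every $v\in\mathbb C^{\mathcal F}$ and every $g$. The last term vanishes for $k$-sparse signals.*
2. *Off-grid. If $T\ge C/\eta$, there is a fixed set of $O(k\log(2+FT))$ points in $[0,T]$ with the following property. If $\|g\|_\infty\le\varepsilon$, then every signal $y$ as in Definition 1.1 that is within $\varepsilon$ of $x$ at these points satisfies $\frac1T\int_0^T|y-x^*|^2=O(\varepsilon^2)$.*
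3. *Lower bound. Let $2\le k\le N/4$ and $A\ge1$. A deterministic algorithm, even an adaptive one, that guarantees $\|z-v\|_2\le A\|g\|_\infty$ for all on-grid $k$-sparse signals needs $\Omega(k\log(N/k)/\log(2A))$ samples.*

Hence the deterministic sample complexity is $\Theta(k\log N)$ for $2\le k\le N^{1-\Omega(1)}$. Part 3 is a standard packing argument, included for completeness.

These theorems concern samples, not running time. The sample sets come from a random draw. The program in Part 1 has $N$ variables, so it is slower than the algorithm of Li et al. (2025), and we give no efficient decoder for Part 2.

Two points help in comparing our guarantee with theirs. First, the $\Omega(k^2)$ lower bound they quote concerns $\ell_\infty/\ell_1$ recovery of spectra that are not sparse, and does not apply to Definition 1.1. Second, their Theorem 3.12 multiplies the noise level by $(\log k)/k$. No algorithm can offer such a factor, since the observation $x\equiv0$ also arises from $x^*=a\cos(2\pi ft)$ and $g=-x^*$.

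## 2. Preliminaries

Section 2.1 fixes notation, and Section 2.2 lists the standard tools we use.

### 2.1. Notations

We write $\mathbb T=\mathbb R/\mathbb Z$, $e(y)=e^{2\pi\mathbf iy}$ and $e_f(t)=e(f\cdot t)$. The distance from $y$ to $\mathbb Z$ is $|y|_{\mathbb T}$. A *polynomial* is an element of the span of $\{e_f\}_{f\in\mathcal D}$, and its *support* is its set of frequencies. Integrals, $\|\cdot\|_2$ and $\operatorname{vol}$ refer to the uniform probability measure on $\mathbb T^d$. For a sample $S=(t_i)_{i\le m}$ we put $\|h\|_S^2=\frac1m\sum_i|h(t_i)|^2$.

The letters $C,c$ denote positive absolute constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$. We always have $\epsilon\le1/2$, so $\epsilon^{-C}$ absorbs constants. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $\mathrm{KL}$.

### 2.2. Standard Tools

**Fact 2.1** (Information).

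1. *For every distribution $Q$ we have $I(V;O)\le\mathbb E\,\mathrm{KL}(P_{O|V}\|Q)$. The same holds conditionally.*
2. *An event of probability at least $1/2$ under the joint law of $(V,O)$ has probability at least $\frac14e^{-2I(V;O)}$ under the product of the marginals.*
3. *(Csiszár, 1975, with Pinsker's inequality.) Suppose $\pi$ maximizes entropy over a closed convex set of distributions on a finite set, and $\pi'$ belongs to that convex set. Then $H(\pi')\le H(\pi)-\frac12\|\pi-\pi'\|_1^2$.*

**Fact 2.2** (Nets; Haussler & Welzl, 1987). *For $\rho\in(0,1/2]$ there is a set $P\subset\mathbb T^d$ of size at most $(N/\rho)^C$ such that every polynomial $h$ satisfies $\operatorname{vol}\{|h|>\max_P|h|\}\le\rho$.*

This is the $\epsilon$-net theorem. The sets $\{|h|>a\}$ are positivity sets of a real function space of dimension at most $N^2+1$, which bounds their VC dimension.

**Fact 2.3** (Symmetrization; van der Vaart & Wellner, 1996, Section 2.3). *Let $\varphi$ range over a countable class of bounded real functions of variance at most $k$. Let $m\ge8k/y^2$, and let $\chi_i$ be independent random signs. Then*
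$$\Pr\Big[\sup_\varphi\Big|\frac1m\sum_i\varphi(t_i)-\int\varphi\Big|>y\Big]\le4\Pr\Big[\sup_\varphi\Big|\frac1m\sum_i\chi_i\varphi(t_i)\Big|>\frac y4\Big].$$

## 3. Technical Overview

Section 3.1 explains where earlier bounds lose a logarithm. Section 3.2 describes how we remove it.

### 3.1. Summary of previous works

The following numbers of random Fourier samples were known to suffice at constant $\delta$. All of these works prove the two-sided restricted isometry property.

| Reference | Samples |
|---|---|
| Candès & Tao (2006) | $k\log^6N$ |
| Rudelson & Vershynin (2008) | $k\log^2k\,\log(k\log N)\log N$ |
| Bourgain (2014) | $k\log k\,\log^2N$ |
| Haviv & Regev (2016) | $k\log^2k\,\log N$ |
| Burstein, Iosevich & Krause (2026) | $k\log(2k)\log(2N/k)$ |

The version for general dictionaries on the torus is known as universal discretization (Dai & Temlyakov, 2023).

**The remaining logarithm.** Suppose a $k$-sparse polynomial has much of its energy on a set of volume $\mu$. About $m\mu$ samples land in that set, so a union bound can afford descriptions of about $m\mu$ bits. Maurey's sampling method describes the set by $k\mu\log(1/\mu)$ frequencies, each costing $\log N$ bits. The factor $\log(1/\mu)$, which also appears in the lemma of Chang (2002), can be as large as $\log k$.

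On the Boolean cube this loss is real. For a wide range of $k$, a random set of $ck\log k\log(N/k)$ Walsh–Hadamard rows has a $k$-sparse vector in its kernel (Błasiok et al., 2019). The arguments in the table apply to all bounded orthonormal systems, so they cannot reach $O(k\log N)$. A proof has to use the group. Green (2005) found a similar difference between cyclic groups and the cube for sets with small sumset.

### 3.2. Our techniques

#### 3.2.1. CONTAINERS

**Definition 3.1** (Flat and concentrated polynomials). *A* flat polynomial of size $n$ *is $z=\sum_{f\in B}\theta_fe_f$ with $|B|\le n$ and $\theta_f\in\{\pm1,\pm\mathbf i\}$. It is $(n,\epsilon,\mu)$-concentrated if $\int_E|z|^2\ge\epsilon n$ for some $E$ with $\operatorname{vol}(E)\le\mu$.*

Our main new ingredient says that concentrated spectra can be described without the factor $\log(1/\mu)$.

**Lemma 3.2** (Containers). *For $n\ge1$, $\epsilon\in(0,1/2]$ and $\mu\in(0,1]$, there is a family $\mathcal U$ of subsets of $\mathcal D$ such that*

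- *$|\mathcal U|\le\exp(\epsilon^{-C}n\mu\log N)$, and $|U|\le\epsilon^{-C}n$ for each $U\in\mathcal U$;*
- *every $(n,\epsilon,\mu)$-concentrated flat polynomial of size $n$ has at least $\epsilon n/16$ of its frequencies in some $U\in\mathcal U$.*

The proof runs a sparse Fourier transform as a thought experiment. We draw $s\approx n\mu\log N$ frequencies from the support and hash them by a random dilation, as in Hassanieh et al. (2012) and Price & Song (2015). We then reveal noisy phases of these frequencies at $O(\log N)$ doubling scales.

At each scale, the data already revealed locate the peaks of the polynomial, and the peaks predict the next phases with mean square error about $1/\log N$. The information in a noisy phase is at most the *squared* prediction error. So all scales together cost only $O(1)$ bits per frequency. The cube has no long arithmetic progressions, and this step has no analogue there.

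#### 3.2.2. APPROXIMATION AT ALL SCALES

A polynomial may have peaks at $\log k$ different volume scales, and we cannot pay for each scale separately. Let $\mathcal M=\{1,\frac12,\dots,\mu_0\}$, where $\mu_0$ is the power of two in $(\frac1{2k},\frac1k]$.

**Definition 3.3** (Small sequence). *A sequence of functions $(h_\mu)_{\mu\in\mathcal M}$ is $(\rho,\sigma)$-small if there are numbers $a_\mu\ge0$ with*
$$\operatorname{vol}\{|h_\mu|>a_\mu\}\le\rho\mu\quad\text{for all }\mu,\qquad\sum_\mu\mu a_\mu^2\le\sigma^2 .$$

**Lemma 3.4** (Multiscale approximation). *For $\epsilon\in(0,1/2]$ there are families $\mathcal Y_\mu$ of polynomials, with $\log|\mathcal Y_\mu|\le\epsilon^{-C}k\mu\log N$, such that the following holds. Every $k$-sparse polynomial $x$ with $\|x\|_2=1$ has approximants $y_\mu\in\mathcal Y_\mu$ for which $(x-y_\mu)_\mu$ is $(\epsilon,\epsilon)$-small.*

We split the support in half so that, at every scale, one half is either negligible or lies in known containers. We then recurse on the other half. Halving pays for the higher accuracy needed deeper in the recursion, in the spirit of Christ & Kiselev (2001).

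#### 3.2.3. FROM APPROXIMATIONS TO SAMPLES

The approximants give an envelope for $|x|$ with a short description. We control the truncated energy on the samples by the entropic descent of Burstein et al. (2026). Their argument pays about $\log k$ bits for the position of each correction. With the envelope known, a correction costs $O(1)$ bits plus a small charge per sample.

## 4. Conclusion

One fixed set of $O(k\log N)$ Fourier samples suffices to recover all $k$-sparse signals under bounded noise, for every sparsity. Two questions remain. Does the upper half of the restricted isometry property hold with the same number of samples? Can this sample count be combined with an explicit construction or a sublinear-time decoder?

## References

- Belloni, A., Chernozhukov, V., and Wang, L. Square-root lasso. *Biometrika*, 2011.
- Błasiok, J., Lopatto, P., Luh, K., Marcinek, J., and Rao, S. An improved lower bound for sparse reconstruction from subsampled Hadamard matrices. arXiv:1903.12135, 2019.
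- Bourgain, J. An improved estimate in the restricted isometry problem. *GAFA Seminar Notes*, 2014.
- Burstein, W., Iosevich, A., and Krause, B. Fourier ratio and restricted isometry via entropic descent. arXiv:2609.22568, 2026.
- Candès, E. and Tao, T. Near-optimal signal recovery from random projections. *IEEE Trans. Inf. Theory*, 2006.
- Chang, M.-C. A polynomial bound in Freiman's theorem. *Duke Math. J.*, 2002.
- Christ, M. and Kiselev, A. Maximal functions associated to filtrations. *J. Funct. Anal.*, 2001.
- Csiszár, I. $I$-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- Dai, F. and Temlyakov, V. Random points are good for universal discretization. arXiv:2301.12536, 2023.
- Foucart, S. and Rauhut, H. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- Green, B. Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica*, 2005.
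- Hassanieh, H., Indyk, P., Katabi, D., and Price, E. Nearly optimal sparse Fourier transform. *STOC*, 2012.
- Haussler, D. and Welzl, E. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- Haviv, I. and Regev, O. The restricted isometry property of subsampled Fourier matrices. *SODA*, 2016.
- Li, X., Song, Z., and Xie, S. Deterministic sparse Fourier transform for continuous signals with frequency gap. *ICML*, 2025.
- Li, Y. and Nakos, V. Deterministic sparse Fourier transform with an $\ell_\infty$ guarantee. *ICALP*, 2020.
- Oliveira, R. I. The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Relat. Fields*, 2016.
- Price, E. and Song, Z. A robust sparse Fourier transform in the continuous setting. *FOCS*, 2015.
- Rudelson, M. and Vershynin, R. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*, 2008.
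- van der Vaart, A. and Wellner, J. *Weak Convergence and Empirical Processes*. Springer, 1996.

# Appendix

**Roadmap.** Section A proves Lemma 3.2, and Section B proves Lemma 3.4. Section C proves Theorem 1.3 on the torus. Section D treats the discrete Fourier transform and proves Theorem 1.4.

# A. Containers

Section A.1 passes to a sub-sum whose frequencies are all visible in its peaks. Sections A.2–A.4 bound the information in a sample of these frequencies. Section A.5 turns that bound into containers.

Fix $n,\epsilon,\mu$. We may assume that a concentrated polynomial $z$ exists. Since $|z|\le n$ and $\|z\|_2^2\le N$, this gives
$$n\mu\ge\epsilon,\qquad n\le N/\epsilon.\tag{A.1}$$
For a large constant $C_1$, define
$$\lambda:=\sqrt{\epsilon n/(4\mu)},\qquad\psi(w):=w\,(1-\lambda/|w|)_+,\qquad s:=\lceil C_1\epsilon^{-4}n\mu\log N\rceil .$$
The map $\psi$ is $1$-Lipschitz and satisfies $|\psi(w)|\le|w|$. Moreover, $2\psi$ is the gradient of the convex function $(|w|-\lambda)_+^2$.

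## A.1. Cores

**Definition A.1** (Core). *A core is a flat polynomial $z$ of size $n$ whose support $B$ satisfies $|B|\ge\epsilon n/8$ and $|\langle\psi(z),e_f\rangle|\ge\epsilon/16$ for all $f\in B$.*

**Lemma A.2.** *Every $(n,\epsilon,\mu)$-concentrated flat polynomial $z_0$ of size $n$ has a sub-sum that is a core.*

*Proof.* Let $\Psi(z)=\int(|z|-\lambda)_+^2$. The triangle inequality on the set $E$ gives $\sqrt{\epsilon n}\le\Psi(z_0)^{1/2}+\lambda\sqrt\mu$, so $\Psi(z_0)\ge\epsilon n/4$.

Choose a sub-sum $z$, with support $B$, that maximizes $\Psi(z)-\epsilon|B|/8$. The maximum is at least $\epsilon n/8$, so $|B|=\|z\|_2^2\ge\Psi(z)\ge\epsilon n/8$. For $f\in B$,
$$\epsilon/8\le\Psi(z)-\Psi(z-\theta_fe_f)\le2|\langle\psi(z),e_f\rangle|,$$
where the first step is by maximality and the second is by convexity. $\square$

## A.2. Noisy observations

Let $\xi$ be a random point of the unit circle with density $1+\frac12\operatorname{Re}\xi$. Every occurrence of $\xi$ below is an independent copy. We have $\mathbb E\xi=1/4$. Bounding relative entropy by $\chi^2$-divergence gives
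$$\mathrm{KL}(\beta\xi\,\|\,\beta'\xi)\le|\beta-\beta'|^2\qquad\text{whenever }|\beta|=|\beta'|=1.\tag{A.2}$$

Let $r$ be a large integer constant, and then let $C_0$ be a large constant power of two. Let $W_0$ be the least power of two that is at least $C_0n/\epsilon^2$. Put $W_j=2^jW_0$ and $J=\lceil2\log_2N\rceil$.

**Definition A.7** below refers to the following experiment.

**Definition A.3** (The experiment). *Fix an integer $b$, and draw a core $z$ with $|B|=b$ from an arbitrary distribution. Given $z$, draw $f_1,\dots,f_{2s}$ independently and uniformly from $B$. Draw $t_0,\alpha$ independently and uniformly from $\mathbb T^d$, and put $\omega_f=f\cdot\alpha\in\mathbb T$. For each $i$, with $f=f_i$ and fresh randomness, reveal:*

- *in round $0$, the values $X=\omega_f+\nu$ and $\zeta_i=\theta_fe(f\cdot t_0)\xi$, where $\nu$ is uniform in $[-1/W_0,1/W_0]$;*
- *in round $j=1,\dots,J$, the values $X_u=e(\omega_fu)\xi$ for $r$ independent uniform choices of $u\in\{0,\dots,W_j-1\}$.*

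*The* public randomness *consists of $t_0$, $\alpha$, all the $u$'s, and independent seeds for the estimators below.*

We use two properties of this hashing. The points $t_0+u\alpha$, $u\in\mathbb Z$, are uniform and pairwise independent. Also, $\omega_f-\omega_{f'}$ is uniform for $f\ne f'$.

**Lemma A.4** (Rough location). *After round $j$ one can compute points $Y_i\in\mathbb T$ such that*

- *the errors $\Delta_i=Y_i-\omega_{f_i}$ are identically distributed and independent of each other;*
- *they are independent of $z,t_0,\alpha$ and of all $f_i$ and $\zeta_i$;*
- *their density is at most $CW_j(1+W_j|\Delta|_{\mathbb T})^{-4}$, where $C$ depends only on $r$.*

*Proof.* Using the observations of $f_i$ in rounds $0,\dots,j$, sample $Y_i$ from the density proportional to
$$(1+W_0|y-X|_{\mathbb T})^{-4}\exp\Big(\frac18\sum_u\operatorname{Re}(X_ue(-yu))\Big).$$
Substituting $y=\omega_{f_i}+\Delta$, this is proportional to
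$$p(\Delta)=(1+W_0|\Delta-\nu|_{\mathbb T})^{-4}\exp\Big(-\frac18\sum_u\operatorname{Re}\big(\xi_u(1-e(-\Delta u))\big)\Big).$$
The function $p$ involves only $\nu$, the $u$'s and their noises $\xi_u$. This proves the first two claims.

If $|\Delta|_{\mathbb T}\le1/W_j$, then $\sum_u|1-e(-\Delta u)|\le4\pi r$. Hence $\int p\gtrsim1/W_j$ always.

Next, fix $\Delta$ and put $D_u=|1-e(-\Delta u)|$. Given $u$, the corresponding summand has mean $D_u^2/8$ and absolute value at most $D_u$. By Hoeffding's lemma, it contributes a factor at most $\exp(-D_u^2/128)\le1$ to $\mathbb Ep(\Delta)$.

In a round $l$ with $W_l|\Delta|_{\mathbb T}\ge1$ we have $|\mathbb Ee(\Delta u)|\le1/2$, so $\mathbb ED_u^2\ge1$. Since $D_u^2\le4$, such a round contributes a factor at most $1/16$ when $r$ is large. Therefore
$$\mathbb Ep(\Delta)\lesssim(1+W_0|\Delta|_{\mathbb T})^{-4}\,16^{-\#\{1\le l\le j\,:\,W_l|\Delta|_{\mathbb T}\ge1\}}\lesssim(1+W_j|\Delta|_{\mathbb T})^{-4}.$$
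The density of $\Delta_i$ is $\mathbb E[p(\Delta)/\int p]$, which gives the third claim. $\square$

## A.3. Predicting the next round

**Lemma A.5** (Prediction). *Let $0\le j<J$, $1\le i\le2s$ and $0\le u<W_{j+1}$. From rounds $0,\dots,j$ and the public randomness one can compute $\beta$ with $|\beta|=1$ and*
$$\mathbb E|\beta-e(\omega_{f_i}u)|^2\lesssim2^{-j}+1/\log N .$$

*Proof.* Let $W=W_j/C_0$, an integer with $W\ge2^jn/\epsilon^2$. Write $f=f_i$, $\Delta=\Delta_i$ and $\gamma(u)=\mathbb Ee(\Delta u)$. Lemma A.4 gives $\mathbb E|\Delta|_{\mathbb T}\lesssim1/W_j$. So for large $C_0$ we have $|\gamma(u)|\ge1/2$ for $0\le u\le2W$.

Every $u<W_{j+1}$ is a sum of $2C_0$ integers in $[0,W]$, and estimates can be multiplied. It therefore suffices to estimate $e(\omega_f\ell)$ for an integer $0\le\ell\le W$.

**Part 1: Estimating the peaks.** Split $\{1,\dots,2s\}$ into two fixed halves, and let $\mathcal I$ be the half that does not contain $i$. For $0\le u\le2W$, define
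$$\widetilde z(u)=\frac{4b}{s\,\gamma(u)}\sum_{i'\in\mathcal I}\zeta_{i'}e(Y_{i'}u),\qquad\mathrm{err}(u)=\psi(\widetilde z(u))-\psi(z(t_0+u\alpha)).$$
Given $z,t_0,\alpha$, the value $\widetilde z(u)$ is an average of $s$ independent variables. Each has modulus at most $8n$ and mean $z(t_0+u\alpha)$.

If $|z(t_0+u\alpha)|<\lambda/2$, then $\mathrm{err}(u)=0$ unless this average deviates by more than $\lambda/2$. Hence
$$\mathbb E|\mathrm{err}(u)|^2\lesssim\frac{n^2}s\cdot\frac n{\lambda^2}+n^2e^{-cs\lambda^2/n^2}\lesssim\frac{\epsilon^3n}{\log N}.\tag{A.3}$$
The first step uses the Lipschitz property of $\psi$, the bound $\operatorname{vol}\{|z|\ge\lambda/2\}\le4n/\lambda^2$, and Hoeffding's inequality. The second uses (A.1) and the choice of $s$.

**Part 2: Reading the phase.** Let $w(u)=2^{-u/W}/W$, and compute
$$S_\ell=\sum_{u=0}^{W-1}w(u)\,\psi(\widetilde z(u+\ell))\,e(-Y_iu).$$
Let $\beta$ be the phase of $S_\ell\overline{S_0}$, or $1$ if this product is zero.

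Write $\psi(z)=(c_f+h)e_f$ with $c_f=\langle\psi(z),e_f\rangle$. Then $|c_f|\ge\epsilon/16$, $\int h=0$ and $\|h\|_2^2\le n$. We obtain
$$S_\ell=e(f\cdot t_0+\omega_f\ell)\big(c_fK(\Delta)+R_\ell\big)+P_\ell(Y_i),$$
where, with all sums over $0\le u<W$,
$$K(\Delta)=\sum_uw(u)e(-\Delta u),\qquad R_\ell=\sum_uw(u)h(t_0+(u+\ell)\alpha)e(-\Delta u),$$
$$P_\ell(y)=\sum_uw(u)\,\mathrm{err}(u+\ell)e(-yu).$$
The weights are chosen so that $K$ has no zeros:
$$|K(\Delta)|=\frac{|1-\frac12e(-\Delta W)|}{W|1-2^{-1/W}e(-\Delta)|}\gtrsim\frac1{1+W|\Delta|_{\mathbb T}}.$$
The phases of complex numbers $a$ and $a'\neq0$ differ by at most $2|a-a'|/|a'|$. Therefore
$$|\beta-e(\omega_f\ell)|\lesssim\epsilon^{-1}(1+W|\Delta|_{\mathbb T})\sum_{\ell'\in\{0,\ell\}}\big(|R_{\ell'}|+|P_{\ell'}(Y_i)|\big).\tag{A.4}$$

**Part 3: The error terms.** Given $z,f,\Delta$, pairwise independence gives $\mathbb E|R_\ell|^2=\|h\|_2^2\sum_uw(u)^2\le n/W$. Also $\mathbb E(1+W|\Delta|_{\mathbb T})^2\lesssim1$. So the $R$-terms contribute $O(n/(\epsilon^2W))=O(2^{-j})$ to the mean square of (A.4).

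Call $f\in B$ *crowded* if $|\omega_f-\omega_{f'}|_{\mathbb T}\le1/W$ for some other $f'\in B$. This has probability at most $2n/W\lesssim2^{-j}$, and on this event we use $|\beta-e(\omega_f\ell)|\le2$.

Now condition on $z,t_0,\alpha$ and on all the data of $\mathcal I$. This fixes $P_\ell$ and the set $B'$ of uncrowded frequencies, and leaves the law of $(f,\Delta)$ unchanged. Then
$$\begin{aligned}\mathbb E\big[\mathbf 1_{f\in B'}(1+W|\Delta|_{\mathbb T})^2|P_\ell(Y_i)|^2\big]&\lesssim\frac Wb\int_{\mathbb T}\sum_{f'\in B'}\frac{|P_\ell(y)|^2\,dy}{(1+W|y-\omega_{f'}|_{\mathbb T})^2}\\&\lesssim\frac Wb\int_{\mathbb T}|P_\ell|^2\le\frac1{bW}\sum_{u<W}|\mathrm{err}(u+\ell)|^2 .\end{aligned}$$
The first step is by Lemma A.4. The second holds because the points $\omega_{f'}$, $f'\in B'$, are $1/W$-separated. The third is Parseval's identity.

By (A.3) and $b\ge\epsilon n/8$, the expectation of the last expression is $O(\epsilon^2/\log N)$. So the $P$-terms contribute $O(1/\log N)$ to the mean square of (A.4). $\square$

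## A.4. The information in a sample of frequencies

**Lemma A.6.** *In the experiment, $I(z;f_1,\dots,f_{2s})\le2s\kappa$, where $\kappa=3\log(1/\epsilon)+C$.*

*Proof.* Let $O$ denote all observations, and condition throughout on the public randomness. We bound $I(z,f_1,\dots,f_{2s};O)$ round by round, using the chain rule and Fact 2.1(1).

In round $0$ we compare with the uniform distribution, at a cost of $\log W_0+O(1)$ per index $i$. In round $j+1$ we compare each $X_u$ with $\beta\xi$, where $\beta$ comes from Lemma A.5. By (A.2), the cost per index is $O(2^{-j}+1/\log N)$. These costs sum to $O(1)$ over the $J$ rounds.

After round $J$, guess that $f_i$ is the $f\in\mathcal D$ for which $\omega_f$ is closest to $Y_i$. An error requires some $f\ne f_i$ with $|\omega_f-\omega_{f_i}|_{\mathbb T}\le2|\Delta_i|_{\mathbb T}$. This has probability at most $4N\,\mathbb E|\Delta_i|_{\mathbb T}\lesssim1/N$. By Fano's inequality, $H(f_i\mid O)=O(1)$.

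Altogether, $H(f_1,\dots,f_{2s})\le2s(\log(n/\epsilon^2)+C)$. On the other hand, $H(f_1,\dots,f_{2s}\mid z)=2s\log b\ge2s\log(\epsilon n/8)$. Subtracting gives the claim. $\square$

## A.5. Putting it all together

**Definition A.7** (Covering). *A set $U$* covers *a core with support $B$ if $|B\cap U|\ge|B|/2$.*

*Proof of Lemma 3.2.* Fix $b$ and a distribution on cores with $|B|=b$. By Lemma A.6 and the chain rule, some $i$ has $I(z;f_i\mid f_{<i})\le\kappa$. Let $q$ be the conditional law of $f_i$ given $f_{<i}$. Then
$$\mathbb E\log\frac1{b\,q(f_i)}\le\kappa,\qquad\mathbb E\big(\log(b\,q(f_i))\big)_+\le\mathbb E\,b\,q(f_i)=\mathbb E\,q(B)\le1 .$$
Let $U=\{f:q(f)\ge e^{-4(\kappa+1)}/b\}$, so that $|U|\le\epsilon^{-C}n$. Markov's inequality gives $\Pr[f_i\notin U]\le1/4$. Hence $U$ covers $z$ with probability at least $1/2$.

The set $U$ is a function of $f_{<i}$, so $I(z;U)\le2s\kappa$. By Fact 2.1(2), some *fixed* set of size at most $\epsilon^{-C}n$ covers $z$ with probability at least $\frac14e^{-4s\kappa}$.

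Apply this repeatedly to the uniform distribution on the cores not yet covered. There are at most $5^N$ cores, so $O(Ne^{4s\kappa})$ sets cover all those with $|B|=b$. Take the union over $b\le N$. By (A.1), the logarithm of the number of sets is at most $\epsilon^{-C}n\mu\log N$. Lemma A.2 and $|B|/2\ge\epsilon n/16$ complete the proof. $\square$

# B. Multiscale Approximation

Section B.1 splits a flat polynomial once. Section B.2 iterates the split and passes to general coefficients.

By Minkowski's inequality, the sum of a $(\rho,\sigma)$-small and a $(\rho',\sigma')$-small sequence is $(\rho+\rho',\sigma+\sigma')$-small. Define the quantile
$$Q_\rho(h)=\inf\{a\ge0:\operatorname{vol}\{|h|>a\}\le\rho\}.$$
It is nonincreasing in $\rho$, and the intervals $(\rho\mu/2,\rho\mu]$, $\mu\in\mathcal M$, are disjoint. Hence, for $\rho\le1$,
$$\sum_{\mu\le\mu'}\mu\,Q_{\rho\mu}(h)^2\le\frac2\rho\sup_{\operatorname{vol}(E)\le\mu'}\int_E|h|^2 .\tag{B.1}$$

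## B.1. One split

**Lemma B.1.** *Let $n$ be a power of two and $\epsilon\in(0,1/2]$. There are families $\mathcal Z_\mu$ with $\log|\mathcal Z_\mu|\le\epsilon^{-C}n\mu\log N$ such that every flat polynomial $z$ of size $n$ has*

- *flat polynomials $z^+,z^-$ of size $n/2$, both zero if $n=1$;*
- *for each $\mu\in\mathcal M$, a choice of $z_\mu\in\{z^+,z^-\}$ and $y_\mu\in\mathcal Z_\mu$,*

*for which $(z-z_\mu-y_\mu)_\mu$ is $(\epsilon,3\epsilon\sqrt n)$-small.*

*Proof.* If $n=1$, take $y_\mu=z$ for $\mu\ge\epsilon^2$ and $y_\mu=0$ otherwise. If the support $B$ has at most $n/2$ elements, take $z_\mu=z^-=z$ and $z^+=y_\mu=0$. From now on assume $n\ge2$ and $|B|>n/2$.

**Part 1: Peeling.** Start with $B'=B$ and process the scales in increasing order. At scale $\mu$, as long as some sub-sum supported in $B'$ is $(n,\epsilon^3,\mu)$-concentrated, take its container from Lemma 3.2 and delete that container from $B'$. There are at most $16/\epsilon^3$ deletions in total. After scale $1$ we have $|B'|<\epsilon^3n$.

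Let $\mu^*$ be the first scale after which $|B'|\le n/2$. Choose $B^-$ with exactly $n/2$ elements, lying between the values of $B'$ after and before that scale. Let $z^-$ be the sub-sum on $B^-$, and let $z^+=z-z^-$.

Then $z^+$ is supported in the union $U$ of the containers used up to scale $\mu^*$, and $|U|\le\epsilon^{-C}n$. A deletion occurred at $\mu^*$, so (A.1) gives $n\mu^*\ge\epsilon^3$ and $n\le N/\epsilon^3$.

**Part 2: Scales $\mu<\mu^*$.** Take $z_\mu=z^+$ and $y_\mu=0$. The error is $z^-$, which is not $(n,\epsilon^3,\mu^*/2)$-concentrated. By (B.1), the numbers $a_\mu=Q_{\epsilon\mu}(z^-)$ satisfy $\sum_{\mu<\mu^*}\mu a_\mu^2\le2\epsilon^2n$.

**Part 3: Scales $\mu\ge\mu^*$.** Take $z_\mu=z^-$ and approximate $z^+$ greedily. Let $P$ be the net of Fact 2.2 for $\rho=\epsilon^4/n$, which is at most $\epsilon\mu$. Put $h_0=z^+$.

Given $h_l$, choose $t\in P$ maximizing $|h_l(t)|$, and call this maximum $M_l$. Round the real and imaginary parts of $h_l(t)$ toward zero to multiples of $\epsilon$, obtaining $\beta$. Set
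$$h_{l+1}=h_l-\frac\beta{|U|}\sum_{f\in U}e_f(\cdot-t).$$
Then
$$\|h_l\|_2^2-\|h_{l+1}\|_2^2=\frac{M_l^2-|h_l(t)-\beta|^2}{|U|}\ge\frac{(M_l^2-2\epsilon^2)_+}{|U|}.$$
Hence the nonincreasing numbers $\Lambda_L=\min_{l<L}(M_l^2-2\epsilon^2)_+$ satisfy $\sum_{L\ge1}\Lambda_L\le|U|n$.

Let $L_\mu=\lfloor\Gamma n\mu\rfloor$, where $\Gamma=\epsilon^{-C}$ is large enough that $\Gamma n\mu^*\ge2$ and $4|U|/\Gamma\le\epsilon^2n$. Take $y_\mu=z^+-h_l$, where $l<L_\mu$ attains $\Lambda_{L_\mu}$, and put $a_\mu^2=\Lambda_{L_\mu}+2\epsilon^2$. By Fact 2.2, $|z^+-y_\mu|\le a_\mu$ outside a set of volume $\epsilon\mu$.

The intervals $(L_\mu/2,L_\mu]$ are disjoint, and each contains at least $\Gamma n\mu/4$ integers. Therefore
$$\sum_{\mu\ge\mu^*}\mu a_\mu^2\le\frac{4|U|}\Gamma+4\epsilon^2\le5\epsilon^2n .$$

**Part 4: Counting.** If $n\mu<\epsilon^3$, then $y_\mu=0$. Otherwise a nonzero $y_\mu$ is determined by $U$ and at most $L_\mu$ pairs $(t,\beta)$.

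The set $U$ is a union of at most $16/\epsilon^3$ containers from scales in $[\epsilon^3/n,\mu]$. Each pair has at most $(N/\epsilon)^C$ possible values, because $|\beta|\le\sqrt{|U|n}$. So the logarithm of the number of possible $y_\mu$ is at most $\epsilon^{-C}n\mu\log N$. $\square$

## B.2. Recursion

*Proof of Lemma 3.4.* **Part 1: Flat polynomials.** Let $z$ be flat of size $n$, a power of two. Apply Lemma B.1 to $z$, then to $z^+$ and $z^-$, and so on. At depth $l=0,\dots,\log_2n$, use size $n/2^l$ and accuracy $\epsilon_l=\epsilon/(l+1)^2$.

Each scale $\mu$ follows one path of this binary tree, by passing to $z_\mu$. Let $y_\mu$ be the sum of the approximants on that path. The logarithm of its number of possible values is at most
$$\sum_l\epsilon_l^{-C}2^{-l}n\mu\log N\lesssim\epsilon^{-C}n\mu\log N .$$
At depth $l$ there are $2^l$ nodes, and each scale visits exactly one. So the errors made at that depth form an $(\epsilon_l,3\epsilon_l\sqrt n)$-small sequence. Summing over $l$ shows that $(z-y_\mu)_\mu$ is $(2\epsilon,6\epsilon\sqrt n)$-small.

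**Part 2: General coefficients.** Let $A$ be the least integer with $2^{-A}\sqrt k\le\epsilon^2$. Expand the absolute values of the real and imaginary parts of the coefficients of $x$ in binary. This gives
$$x=\sum_{a=0}^A2^{-a}(z_a+z_a')+x_{\rm rem},\qquad\|x_{\rm rem}\|_2\le2\epsilon^2 .$$
A nonzero digit in position $a$ forces the coefficient to have modulus at least $2^{-a}$. Hence $z_a$ and $z_a'$ are flat of size $4^a$.

Apply Part 1 to both with accuracy $\epsilon/(A-a+1)^2$, and add the approximants with weights $2^{-a}$. By (B.1), the constant sequence $x_{\rm rem}$ is $(\epsilon,3\epsilon)$-small. So the total error is $(C\epsilon,C\epsilon)$-small. Since $4^A\le4k/\epsilon^4$, the logarithm of the number of approximants at scale $\mu$ is at most
$$2\sum_{a\le A}\Big(\frac{(A-a+1)^2}\epsilon\Big)^C4^a\mu\log N\le\epsilon^{-C'}k\mu\log N .$$
Rescaling $\epsilon$ completes the proof. $\square$

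# C. The Sampling Theorem

Section C.1 builds the envelope, Section C.2 encodes the values at the samples, and Section C.3 applies a union bound.

We may assume $k\le N$. Let $\epsilon=c\delta^2$ and $m\ge\epsilon^{-C}k\log N$, with $c$ small and $C$ large. By continuity, it suffices to treat a countable dense set of $k$-sparse polynomials $x$ with $\|x\|_2=1$. Each satisfies $|x|\le\sqrt k$.

## C.1. The envelope

**Lemma C.1.** *Each $x$ has a partition $(E_\mu)_{\mu\in\mathcal M}$ of $\mathbb T^d$ and heights $\tau_\mu$ such that*

1. *the pair $(y_\mu,\tau_\mu)$ lies in a fixed set of size at most $e^{\epsilon m\mu}$;*
2. *$E_\mu$ is determined by $(y_\nu)_{\nu\le\mu}$, and $\operatorname{vol}(E_\mu)\le2\mu$;*
3. *$\sum_\mu\mu\tau_\mu^2\lesssim1$, and $\sum_{\mu\ge\nu}\tau_\mu^2\lesssim\tau_\nu^2$ for every $\nu$;*
4. *the function $\varphi_x$, equal to $\min(|x|,\tau_\mu)^2$ on $E_\mu$, satisfies $\int\varphi_x\ge1-C\epsilon$.*

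*Proof.* Take $y_\mu$ and $a_\mu$ from Lemma 3.4, and let $Z_\mu=\{|x-y_\mu|>a_\mu\}$. Put $G_1=\mathbb T^d$, and $G_\mu=\{|y_\mu|>Q_{2\mu}(y_\mu)\}$ for $\mu<1$. The sets $E_\mu=G_\mu\setminus\bigcup_{\nu<\mu}G_\nu$ satisfy Part 2.

Put $b_{\mu_0}=\sqrt k$, and $b_{2\mu}=Q_\mu(x)+2a_\mu$ for $\mu<1$. By (B.1), $\sum_\mu\mu b_\mu^2\lesssim1$. Since $Q_{2\mu}(y_\mu)\le Q_\mu(x)+a_\mu$, we have
$$|x|\le b_{2\mu}\quad\text{outside }G_\mu\cup Z_\mu.\tag{C.1}$$

Let $\tau_\nu^2$ be the least power of two that is at least
$$\nu^{-1/2}+\sum_{\mu\ge\nu}(\mu/\nu)^{1/2}b_\mu^2 .$$
This expression decreases by a factor of at least $\sqrt2$ when $\nu$ doubles. Its sum against the weights $\nu$ is $O(1)$. This proves Part 3. It also gives $1\le\tau_\nu^2\lesssim k$, so $\tau_\nu$ has $O(\log2k)$ possible values. Part 1 follows from Lemma 3.4 and $k\mu\ge1/2$.

For Part 4, suppose $t\in E_\mu$ and $|x(t)|>\tau_\mu$. Let $\nu\le\mu$ be the smallest scale with $|x(t)|>\tau_\nu$. Then $\nu>\mu_0$, $|x(t)|\le\tau_{\nu/2}$ and $t\notin G_{\nu/2}$. Since $\tau_\nu\ge b_\nu$, (C.1) forces $t\in Z_{\nu/2}$. The integral of $|x|^2$ over all such $t$ is therefore at most $\sum_\nu\epsilon\nu\tau_\nu^2\lesssim\epsilon$. $\square$

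## C.2. Entropic descent inside the envelope

This step adapts the correction procedure of Burstein et al. (2026). Fix the sample points. For a distribution $\pi$ on $\mathcal D\times\{\pm1,\pm\mathbf i\}$, put
$$p_\pi=2\sqrt k\sum_{f,\theta}\pi_{f,\theta}\,\theta e_f .$$
Every $x$ has this form, since unused mass can be split equally between $\theta$ and $-\theta$.

A *constraint at scale $\mu$* concerns a sample $t_i\in E_\mu$ and has one of the forms
$$|p(t_i)|\le a\qquad\text{or}\qquad\operatorname{Re}(\overline\phi\,p(t_i))\ge a .$$
Here $a\in[0,\tau_\mu]$ is a multiple of $\epsilon\tau_\mu$, and $\phi$ is a root of unity of order $\lceil4/\epsilon\rceil$. There are at most $\Xi=O(\epsilon^{-2})$ constraints per sample. A feasible set of constraints determines the polynomial $p_\pi$ whose $\pi$ has maximum entropy subject to them.

**Lemma C.2.** *For each $x$ there are sets $D_\mu$ of constraints at scale $\mu$ such that*

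- *the polynomial $p^{(\mu)}$ determined by $\bigcup_{\nu\le\mu}D_\nu$ satisfies*
$$\big|\min(|p^{(\mu)}(t_i)|,\tau_\mu)^2-\varphi_x(t_i)\big|\le8\epsilon\tau_\mu^2\quad\text{for all }t_i\in E_\mu;$$
- *$\sum_\mu\tau_\mu^2|D_\mu|\le8\epsilon^{-2}k\log(4N)$.*

*Proof.* Process the scales in increasing order. Let $p$ be the polynomial determined by the constraints so far, and write $\tau=\tau_\mu$. Suppose that $\min(|p|,\tau)$ and $\min(|x|,\tau)$ differ by more than $4\epsilon\tau$ at some $t_i\in E_\mu$.

- If the first is larger, add a constraint of the first form. Take $a$ to be $|x(t_i)|$ rounded up.
- If the second is larger, add a constraint of the second form. Take $\phi$ closest to the phase of $x(t_i)$, and take $a$ to be $\min(|x(t_i)|,\tau)-\epsilon\tau$ rounded down.

In both cases $x$ satisfies the new constraint, and every polynomial that satisfies it differs from $p$ by at least $\epsilon\tau$ at $t_i$. So $\pi$ moves by at least $\epsilon\tau/(2\sqrt k)$ in $\ell_1$. By Fact 2.1(3), its entropy drops by at least $\epsilon^2\tau^2/(8k)$.

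The entropy starts at $\log(4N)$ and stays nonnegative. Hence the procedure stops at every scale, and both claims hold. $\square$

## C.3. Proof of Theorem 1.3 on the torus

There are at most $e^{2\epsilon m\mu}$ possible sets $E_\mu$. Each contains more than $8m\mu$ samples with probability at most $(e/4)^{8m\mu}\le e^{-3m\mu}$. So, except with probability $\sum_\mu e^{-2m\mu}$, every possible $E_\mu$ contains $n_\mu\le8m\mu$ samples. Fix such a sample.

A *record at scale $\mu$* is a possible value of $(y_\nu,\tau_\nu,D_\nu)_{\nu\le\mu}$. Give it the length
$$\ell_\mu=\sum_{\nu\le\mu}\big(\epsilon m\nu+\epsilon n_\nu+|D_\nu|\log(\Xi/\epsilon)\big).$$
We have $\sum_{D_\nu}(\epsilon/\Xi)^{|D_\nu|}\le(1+\epsilon/\Xi)^{\Xi n_\nu}\le e^{\epsilon n_\nu}$. With Lemma C.1(1), this shows that the numbers $e^{-\ell_\mu}$ sum to at most $1$ over all records at scale $\mu$.

Draw the signs $\chi_i$. By Hoeffding's inequality and a union bound, except with probability $2\sum_\mu e^{-\epsilon m\mu}$, every record satisfies
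$$\Big|\sum_{t_i\in E_\mu}\chi_i\min(|p^{(\mu)}(t_i)|,\tau_\mu)^2\Big|\le\tau_\mu^2\sqrt{2n_\mu(\ell_\mu+\epsilon m\mu)} .$$
On this event, every $x$ satisfies
$$\begin{aligned}\Big|\sum_i\chi_i\varphi_x(t_i)\Big|&\lesssim\epsilon m+\sum_\mu\tau_\mu^2\sqrt{m\mu(\ell_\mu+\epsilon m\mu)}\\&\lesssim\epsilon m+\sqrt m\,\Big(\epsilon m+\log(1/\epsilon)\sum_\nu|D_\nu|\sum_{\mu\ge\nu}\tau_\mu^2\Big)^{1/2}\\&\lesssim\epsilon m+\sqrt m\,\big(\epsilon m+\epsilon^{-3}k\log N\big)^{1/2}\\&\lesssim\sqrt\epsilon\,m .\end{aligned}$$
The first step uses the first claim of Lemma C.2 and $\sum_\mu\mu\tau_\mu^2\lesssim1$. The second is the Cauchy–Schwarz inequality. The third uses Lemma C.1(3) and the second claim of Lemma C.2. The last uses the lower bound on $m$.

Since $0\le\varphi_x\le k$ and $\int\varphi_x\le1$, the variance of $\varphi_x$ is at most $k$. Apply Fact 2.3 with $y=C\sqrt\epsilon$. Except with probability $O(e^{-\epsilon m/(2k)})$, every $x$ satisfies
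$$\|x\|_S^2\ge\frac1m\sum_i\varphi_x(t_i)\ge1-C\epsilon-C\sqrt\epsilon\ge1-\delta .\qquad\square$$

# D. Consequences

Section D.1 extends the sampling inequality beyond sparse vectors. The remaining sections apply it and prove the lower bound.

## D.1. Approximately sparse polynomials

The next lemma is the transfer principle of Oliveira (2016).

**Lemma D.1.** *Let $k'\ge2$, and suppose $\|h\|_S^2\ge(1-\delta)\|h\|_2^2$ for all $k'$-sparse polynomials $h$. Then every polynomial $h$, with coefficient vector $v$, satisfies*
$$\|h\|_S^2\ge(1-\delta)\|h\|_2^2-\frac{\delta\|v\|_1^2}{k'-1}.$$

*Proof.* Let $\mathcal Q(h)=\|h\|_S^2-(1-\delta)\|h\|_2^2$, so that $\mathcal Q(e_f)=\delta$. Let $\widetilde h$ be the average of $k'$ independent copies of $\|v\|_1\frac{v_f}{|v_f|}e_f$, where $f$ is drawn with probability $|v_f|/\|v\|_1$. Then
$$0\le\mathbb E\,\mathcal Q(\widetilde h)=(1-1/k')\mathcal Q(h)+\delta\|v\|_1^2/k' .\qquad\square$$

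## D.2. The discrete Fourier transform

*Proof of the last sentence of Theorem 1.3.* We may assume that $k\le N$ and that $\delta$ is small. Let $x(j)=\sum_{f=0}^{N-1}v_fe(fj/N)$, where $v$ is a $k$-sparse unit vector. Let $w$ be the trapezoid on $[0,1]$ that vanishes at the endpoints and equals $1$ on $[\delta,1-\delta]$. With $\{\cdot\}$ denoting the fractional part, define
$$h(t)=w(\{Nt\})\,x(\lfloor Nt\rfloor)=\sum_fv_f\,e(ft)\,w_f(\{Nt\}),\qquad w_f(u)=w(u)e(-fu/N).$$
Then $\|h\|_2^2\ge1-2\delta$.

Each $w_f$ is continuous and periodic, and its derivative has total variation $O(1/\delta)$. So its $l$-th Fourier coefficient is $O(\delta^{-1}(1+l^2)^{-1})$. Hence the coefficients of $h$ have $\ell_1$ norm $O(\sqrt k/\delta)$. Truncating to $|l|\le CN/\delta^2$ changes $h$ by at most $\delta$ uniformly, and leaves a fixed set of at most $(N/\delta)^C$ frequencies.

Apply the torus case and Lemma D.1 with $k'=\lceil Ck/\delta^2\rceil$. This gives $\|h\|_S^2\ge1-O(\delta)$ for all $v$ simultaneously. The indices $\lfloor Nt_i\rfloor$ are independent and uniform, and $|x(\lfloor Nt_i\rfloor)|\ge|h(t_i)|$. Rescaling $\delta$ completes the proof. $\square$

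## D.3. On-grid recovery

*Proof of Theorem 1.4(1).* Rescale time so that $\eta=1$. Fix a sample $S\subset[0,1)$ that satisfies Theorem 1.3 with $\delta=1/2$ and sparsity $64k+1$. Write $x_z=\sum_fz_fe_f$ and $\tau=1/(8\sqrt k)$. The decoder is the square-root lasso (Belloni et al., 2011):
$$z\in\arg\min_z\ \|x_z-x\|_S+\tau\|z\|_1 .$$

Put $u=z-v$. Splitting $u$ along the $k$ largest entries of $v$ gives
$$\|v\|_1-\|z\|_1\le2\|v_{-k}\|_1+2\sqrt k\|u\|_2-\|u\|_1 .$$
Therefore
$$\frac{\|u\|_2}{\sqrt2}\le\|x_u\|_S+\tau\|u\|_1\le2\|g\|_S+2\tau\|v_{-k}\|_1+\frac{\|u\|_2}4,$$
where the first step is Lemma D.1, and the second compares the objective values at $z$ and $v$. Rearranging and using $\|g\|_S\le\|g\|_\infty$ proves the claim. The same argument applies to the discrete Fourier transform. $\square$

## D.4. Off-grid recovery

*Proof of Theorem 1.4(2).* Rescale so that $T=1$, and thus $\eta$ is at least a large constant. We may assume $k\le2F/\eta+1$. Let $h=y-x^*$. It suffices to find a fixed $S$ with $\|h\|_{L^2[0,1]}\lesssim\|h\|_S$ for all such differences.

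Pair a frequency of $y$ with a frequency of $x^*$ when they are within $\eta/3$. This groups the frequencies into clusters of size one or two, and distinct clusters are more than $\eta/3$ apart. Write $h=\sum_jh_j$ accordingly. Put $n_j=\|h_j\|_{L^2[0,1]}$, and let $w(t)=\sin^4(\pi t)$ on $[0,1]$. Two facts hold with absolute constants:

- $\|wh_j\|_2\gtrsim n_j$;
- $h_j$ is a sum of at most two terms $e(ft)p(t)$, with $f$ in the cluster and $\|p\|_{C^2[-1,2]}\lesssim n_j$.

Both are clear for a single frequency. For two frequencies at distance $\Delta\ge1$, the exponentials are uniformly linearly independent in $L^2(w^2dt)$, and we take $p$ constant. For $\Delta\le1$, use the basis $1,\ (e(\Delta t)-1)/\Delta$. It extends continuously to an independent pair at $\Delta=0$, so compactness applies.

Let $\Phi$ be either $w^2$ or a fixed smooth majorant of $\mathbf 1_{[0,1]}$ supported in $[-1,2]$. Two integrations by parts give
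$$\Big|\int\Phi\,h_j\overline{h_{j'}}\Big|\lesssim\frac{n_jn_{j'}}{\operatorname{dist}(j,j')^2},$$
where $\operatorname{dist}$ is the distance between the clusters. Since $\sum_{j'\ne j}\operatorname{dist}(j,j')^{-2}\lesssim\eta^{-2}$, we get for large $\eta$
$$\|wh\|_2^2\gtrsim\sum_jn_j^2\gtrsim\|h\|_{L^2[0,1]}^2 .$$

In the same way, the $l$-th Fourier coefficient of $wh_j$ is $O(n_j(1+D)^{-2})$, where $D$ is the distance from $l$ to the cluster. So the coefficients of $wh$ have $\ell_1$ norm $O(\sqrt k\|wh\|_2)$. Those with $|l|>F+Ck$ have $\ell_1$ norm at most $\|wh\|_2/10$.

Apply Theorem 1.3 to the frequencies $|l|\le F+Ck$ with $\delta=1/2$ and sparsity $C'k$, and then apply Lemma D.1. This gives a fixed set of $O(k\log(2+F))$ points on which $\|h\|_S\ge\|wh\|_S\gtrsim\|wh\|_2$. $\square$

## D.5. Lower bound

*Proof of Theorem 1.4(3).* Run the algorithm on $x^*=g=0$. It must output $0$. Let $S$ be its $m$ queries.

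For any on-grid $k$-sparse $x_v$, choose a continuous $g$ that equals $-x_v$ on $S$ and has $\|g\|_\infty=\max_S|x_v|$. The algorithm sees the same answers, so
$$\|v\|_2\le A\max_S|x_v| .$$

Let $k'=\lfloor k/2\rfloor$. There are at least $(N/4k')^{k'/2}$ subsets of $\mathcal F$ of size $k'$ whose pairwise intersections have size less than $k'/2$ (Foucart & Rauhut, 2013, Lemma 10.12). On each subset, choose coefficients $\pm1/\sqrt{k'}$ with $\sum_{t\in S}|x_v(t)|^2\le m$. This is possible because random signs give expectation $m$.

These coefficient vectors are at distance at least $1$ from each other, and their differences are $k$-sparse. So their sample vectors are $1/A$-separated in the maximum norm. The open polydiscs of radius $1/(2A)$ around the sample vectors are disjoint, and they lie in the Euclidean ball of radius $2\sqrt m$ in $\mathbb C^m$. Comparing volumes gives
$$(N/4k')^{k'/2}\le(16eA^2)^m,$$
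and taking logarithms proves the claim. $\square$
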